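\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{On the error scaling of regularized quantum detector tomography:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization makes quantum detector tomography (QDT) possible even when the probe states are informationally incomplete. Xiao et al.\ showed that with $N$ state copies the mean squared error of the regularized estimate is $O(1/N)$ if the true parameter lies in a certain subspace, and has a positive limit if it does not. In this paper, we derive both alternatives from one inner-product inequality, with no bias--variance formula, no diagonalization of the estimator and no pseudoinverse. The inequality holds for every measurement record, so it also covers weights computed from the data. A few more lines handle the correction to a physical detector. We make explicit two conditions that the original proof uses, and examples show that neither can be omitted.
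\end{abstract}

\section{Introduction}

Quantum computation, communication and sensing all rely on calibrated measurement devices. Quantum detector tomography (QDT) supplies the calibration by sending known probe states into the device and fitting its measurement operators to the observed frequencies. The fit is often ill-conditioned, and it is not unique when the probe states are informationally incomplete (I.I.) rather than informationally complete (I.C.).

Regularized convex programs for QDT were developed in \cite{Lundeen,Zhang}. Ref.~\cite{Wang} gave an analytical two-stage method, in which a least squares (LS) estimate is corrected to a physical one, and Ref.~\cite{Zambrano} recently obtained sample-optimal bounds for projected LS with I.C.\ probe states. Regularized weighted regression was analyzed for state tomography in \cite{Mu}. For classical systems, kernel-based regularization was studied in \cite{Chen12}, and Ref.~\cite{Chen14} gave a condition for unbiased estimation in the counterpart of the I.C.\ scenario.

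Xiao et al.\ \cite{Xiao} brought kernel-based regularization to QDT. Their main theorem \cite[Theorem~1]{Xiao} covers both scenarios and singular kernels. For a kernel matrix $S$ and a limiting information matrix $B$, it says that the mean squared error (MSE), before and after the correction, is $O(1/N)$ exactly when the true parameter lies in the range of $SB$. Otherwise the MSE before the correction has a positive limit. Their proof, which is the only one we know, splits the MSE into variance and bias and replaces the random weights by their limit. It diagonalizes the nonsymmetric matrix $SB$ by a theorem on products of positive semidefinite matrices \cite{Wu}, computes the limit of $(NSB+I)^{-1}$, and bounds the variance through the Moore--Penrose inverse of $B$. For the correction it quotes the perturbation analysis in \cite[Section~IV]{Wang}.

In this paper, we prove the theorem without any of these steps. The estimate always lies in the range of $SB$, and on that subspace $B$ is positive definite. It is then enough to pair the normal equation with the error. The ingredients are classical. The location of the estimate is a case of the representer theorem \cite{KW}, pairing an optimality condition with the error is a standard device in variational regularization \cite{BO,BRH}, and comparison with an energy projection is familiar from Galerkin methods. Our contributions are the following.
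\begin{enumerate}
\item[(i)] One inequality, \eqref{key} below, gives both the rate and the value of the positive limit. It applies to the true weights and to the data-dependent weights.
\item[(ii)] The analysis of the correction is replaced by a short non-asymptotic bound, \eqref{final} below. The only result quoted in the whole proof is Hoeffding's inequality, and only data-dependent weights require it.
\item[(iii)] The argument in \cite{Xiao} uses two conditions that its theorem does not list. Probe states with a vanishing share of the copies must add no new direction, and the claim about the corrected estimate needs the range condition for every measurement operator. We state both and show that the theorem is false without either.
\end{enumerate}

Section~\ref{sec:pre} recalls the model and the algorithm. Section~\ref{sec:scaling} contains the complete proof. Sections~\ref{sec:nec} and~\ref{sec:ex} concern only item (iii), and Section~\ref{sec:con} concludes.

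Notation: $\Ran(A)$ is the range of $A$, and $A\ge A'$ means that $A-A'$ is positive semidefinite. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\E$ for the expectation over measurement results. Constants may depend on the detector, the probe states, the kernels and the limiting resource distribution, but not on $N$ or the data.

\section{Preliminaries and identification algorithm}\label{sec:pre}

\subsection{Problem formulation of QDT}

A detector is a positive-operator-valued measure (POVM), that is, a family of $d\times d$ matrices $P_1,\dots,P_n\ge0$ with sum $I$. For $1\le j\le M$ it is applied independently to $N_j\ge1$ copies of a probe state $\rho_j$, and $N=\sum_jN_j$. Outcome $i$ has probability $p_{ij}=\Tr(P_i\rho_j)$ and observed frequency $\hat p_{ij}$. As in \cite{Xiao}, we assume $0<p_{ij}<1$. The error $e_{ij}\triangleq\hat p_{ij}-p_{ij}$ has mean zero and variance $\sigma_{ij}/N_j$, where $\sigma_{ij}\triangleq p_{ij}(1-p_{ij})$.

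Fix an orthonormal basis of the Hermitian matrices. Let $\theta_i,\phi_j\in\mathbb{R}^{d^2}$ be the coordinate vectors of $P_i-I/n$ and $\rho_j$, and let $X$ have rows $\phi_j^T$. The rank of $X$ is arbitrary. With $\bar y_i\triangleq(\hat p_{ij}-1/n)_{j=1}^M$ and $e_i\triangleq(e_{ij})_{j=1}^M$, the model is
\begin{equation}\label{model}
\bar y_i=X\theta_i+e_i .
\end{equation}

\subsection{Regularized weighted least squares}

The true weights are $w_{ij}\triangleq N_j/\sigma_{ij}$. The empirical weights are $\hat w_{ij}\triangleq N_j/\hat\sigma_{ij}$, where $\hat\sigma_{ij}\triangleq\hat p_{ij}(1-\hat p_{ij})$. They satisfy
\begin{equation}\label{wbound}
4N_j\le\hat w_{ij}\le4N_j^2
\end{equation}
whenever they are defined. If $\hat p_{ij}\in\{0,1\}$, we assign $\hat w_{ij}$ any prescribed value in this interval. Put $\hat W_i\triangleq\diag(\hat w_{i1},\dots,\hat w_{iM})$ and $R_i\triangleq X^T\hat W_iX$. For a kernel matrix $S_i\ge0$, the estimate of \cite{Xiao} is
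\begin{equation}\label{est}
\hat\theta_i=(S_iR_i+I)^{-1}S_iX^T\hat W_i\bar y_i .
\end{equation}
The inverse exists, since $x=-S_iR_ix$ gives $x^TR_ix=-(R_ix)^TS_i(R_ix)\le0$, hence $R_ix=0$ and $x=0$. Everything below also holds with the true weights in place of the empirical ones.

Let $\hat E_i-I/n$ be the Hermitian matrix with coordinates $\hat\theta_i$. The \emph{LS MSE} is $\E\|\hat E_i-P_i\|^2=\E\|\hat\theta_i-\theta_i\|^2$.

\subsection{Correction to a physical detector}

Write $\hat E_i=F_i-G_i$ with $F_i,G_i\ge0$ and $F_iG_i=0$. The algorithm of \cite{Wang}, including its unitary optimization, returns
\begin{equation}\label{corr}
\hat P_i=H^{-1/2}F_iH^{-1/2},\qquad H\triangleq\sum_{k=1}^nF_k .
\end{equation}
If $H$ is singular, we use \eqref{corr} on its range and set $\hat P_i=I/n$ on its null space. In either case $\{\hat P_i\}$ is a POVM and $F_i=H^{1/2}\hat P_iH^{1/2}$. The \emph{final MSE} is $\E\|\hat P_i-P_i\|^2$.

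\section{Characterizing the MSE}

\subsection{On the MSE scaling}\label{sec:scaling}

We work under the \emph{static assumption} of \cite{Xiao}.

\begin{assumption}\label{static}
The matrices $X$ and $S_i$ are fixed, and $N_j/N\to h(j)\in[0,1]$ for each $j$ as $N\to\infty$.
\end{assumption}

Define
\[
B_i\triangleq\sum_{j=1}^M\frac{h(j)}{\sigma_{ij}}\,\phi_j\phi_j^T .
\]
Together with Assumption~\ref{static}, Ref.~\cite{Xiao} works with the relation $R_i/N=(1+O(1/\sqrt N))B_i$. That relation forces $\Ran(B_i)=\Ran(R_i)=\Ran(X^T)$. We keep only the weaker consequence
\begin{equation}\label{span}
\Ran(S_iX^T)=\Ran(S_iB_i).
\end{equation}
Condition \eqref{span} is automatic when all $h(j)>0$. It also allows $h(j)=0$, and Proposition~\ref{prop} will show that the rate $O(1/N)$ never occurs without it.

We first record what is needed about the data.

\begin{lemma}\label{lem}
Under Assumption~\ref{static}, there is $\alpha>0$ such that $R_i\ge\alpha NB_i$ for all large $N$ and all measurement results. Moreover, with $\xi_i\triangleq X^T\hat W_ie_i$,
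\[
\E\|\xi_i\|^2=O(N),\qquad \E\|R_i/N-B_i\|^2\to0 .
\]
\end{lemma}

\begin{proof}
We drop the index $i$. For large $N$ we have $\hat w_j\ge4N_j\ge2Nh(j)$, so $\alpha=2\min_j\sigma_j$ works. Since $w_j/N\to h(j)/\sigma_j$, the other two claims follow once $\hat w_je_j$ and $\hat w_j-w_j$ have second moments $O(N_j)$. This is immediate for the true weights.

For the empirical weights, note that $|\hat\sigma_j-\sigma_j|\le|e_j|$. If $|e_j|\le\sigma_j/2$, both quantities are therefore bounded by $2N_j|e_j|/\sigma_j^2$, whose second moment is $O(N_j)$. Otherwise they are $O(N_j^2)$ by \eqref{wbound}. By Hoeffding's inequality $\Pr(|e_j|\ge t)\le2\exp(-2N_jt^2)$ \cite{Hoeffding}, this case contributes $O(N_j^4\exp(-N_j\sigma_j^2/2))=O(1)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{Xiao}}]\label{thm}
Let Assumption~\ref{static} hold.
\begin{enumerate}
\item[(a)] Suppose the $i$-th POVM element satisfies \eqref{span}. Its LS MSE is $O(1/N)$ if and only if $\theta_i\in\Ran(S_iB_i)$. If $\theta_i\notin\Ran(S_iB_i)$, its LS MSE has a positive limit.
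\item[(b)] Suppose all elements satisfy \eqref{span}. Their LS MSEs and final MSEs are all $O(1/N)$ if and only if $\theta_i\in\Ran(S_iB_i)$ for every $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We drop the index $i$ and put $\V\triangleq\Ran(SB)$. The matrix $B$ is positive definite on $\V$. Indeed, if $u=SBx$ and $u^TBu=0$, then $Bu=0$, so $(Bx)^TS(Bx)=x^TBu=0$ and $u=0$. By Lemma~\ref{lem}, there is thus $\kappa>0$ with $u^TRu\ge\kappa N\|u\|^2$ for all $u\in\V$ and all large $N$. Since $B$ is an inner product on $\V$, we can also project $\theta$ onto $\V$:
\[
\theta=v+r,\qquad v=Sc\in\V,\qquad u^TBr=0\quad\text{for all }u\in\V .
\]
The vectors $v,c,r$ are fixed, and $r=0$ exactly when $\theta\in\V$.

Let $\delta\triangleq\hat\theta-v$. By \eqref{model} and \eqref{est},
\begin{equation}\label{normal}
\hat\theta=Sb,\qquad b\triangleq X^T\hat W(\bar y-X\hat\theta)=\xi+Rr-R\delta .
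\end{equation}
Hence $\delta\in\V$ by \eqref{span}, and $\delta^T(b-c)=(b-c)^TS(b-c)\ge0$. Substituting $b$ and using $\delta^TBr=0$, we obtain
\[
\kappa N\|\delta\|^2\le\delta^TR\delta\le\delta^T\big(\xi-c+(R-NB)r\big).
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{key}
\kappa\,\|\hat\theta-v\|\le\frac{\|\xi-c\|}{N}+\Big\|\frac RN-B\Big\|\,\|r\| .
\end{equation}
We square, take expectations and apply Lemma~\ref{lem}. If $\theta\in\V$, then $r=0$, $v=\theta$ and $\E\|\hat\theta-\theta\|^2=O(1/N)$. If $\theta\notin\V$, we still have $\hat\theta\to v$ in mean square, so $\E\|\hat\theta-\theta\|^2\to\|r\|^2>0$.

(b) Let $\varepsilon_i\triangleq\|\hat E_i-P_i\|$ and $\varepsilon\triangleq\sum_i\varepsilon_i$. Since $F_iG_i=0$,
\begin{equation}\label{parts}
\varepsilon_i^2=\|F_i-P_i\|^2+\|G_i\|^2+2\Tr(P_iG_i),
\end{equation}
and all three terms are nonnegative. So $\|F_i-P_i\|\le\varepsilon_i$, and summing gives $\|H-I\|\le\varepsilon$. The eigenvalues $\mu_k\ge0$ of $H$ are then within $\varepsilon$ of $1$, and so are the means $\sqrt{\mu_k\mu_l}$. In an eigenbasis of $H$, the matrix $F_i-\hat P_i$ has entries $(\sqrt{\mu_k\mu_l}-1)(\hat P_i)_{kl}$. Its norm is therefore at most $\varepsilon\|\hat P_i\|\le\varepsilon\sqrt d$, and
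\begin{equation}\label{final}
\|\hat P_i-P_i\|\le\varepsilon_i+\sqrt d\,\varepsilon .
\end{equation}
Thus the final MSEs are $O(1/N)$ whenever all the LS MSEs are, and (b) follows from (a).
\end{proof}

\begin{remark}
If only positivity is enforced, so that the corrected estimate is $F_i$, then \eqref{parts} gives the equivalence in (b) for each element separately. For the full correction \eqref{corr} this is false; see Section~\ref{sec:ex2}.
\end{remark}

\begin{remark}\label{variant}
In \cite{Wang} the $\hat E_i$ sum to $I$, so that $H$ equals $H'\triangleq I+\sum_kG_k$. Regularized estimates need not sum to $I$, and we chose $H$ because it always yields a POVM. The bound \eqref{final} holds for $H'$ as well. By \eqref{parts}, $I\le H'\le(1+\varepsilon)I$, so in an eigenbasis of $H'$ the map $A\mapsto H'^{-1/2}AH'^{-1/2}$ multiplies each entry by a positive number in $[1-\varepsilon,1]$. It does not enlarge $F_i-P_i$, and it moves $P_i$ by at most $\varepsilon\sqrt d$.
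\end{remark}

\begin{remark}
The textbook analysis of Tikhonov regularization \cite{EHN} suggests another way to avoid the theorem of \cite{Wu}, namely to diagonalize $S^{1/2}RS^{1/2}$. However, the eigenvectors of this matrix vary with $N$ and with the data, and the weights are correlated with the noise. That route needs a further argument to pass from $R/N$ to $B$ under the expectation. In \eqref{key} this passage is just the last term, and it disappears when $\theta\in\V$.
\end{remark}

\subsection{On probe states with a vanishing share}\label{sec:nec}

We now show that \eqref{span} excludes no case in which the rate $O(1/N)$ holds.

\begin{proposition}\label{prop}
Under Assumption~\ref{static}, if \eqref{span} fails, then $N\,\E\|\hat E_i-P_i\|^2\to\infty$. Hence, under Assumption~\ref{static} alone, the LS MSE is $O(1/N)$ if and only if $\theta_i\in\Ran(S_iB_i)$ and \eqref{span} holds.
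\end{proposition}

\begin{proof}
We drop the index $i$. As $\Ran(SB)$ is a proper subspace of $\Ran(SX^T)$, there is $z$ with $BSz=0$ and $a\triangleq XSz\ne0$. From $\sum_jh(j)a_j^2/\sigma_j=(Sz)^TBSz=0$ we get $h(j)=0$ whenever $a_j\ne0$. Among these indices let $k=k(N)$ have the largest $N_k$, so that $N_k=o(N)$. Multiplying $\hat\theta=Sb$ in \eqref{normal} by $z^T$ gives
\[
Y\triangleq a^T\hat We-z^T\theta=(z+X^T\hat Wa)^T(\hat\theta-\theta).
\]
The proof of Lemma~\ref{lem} shows that $\E\hat w_j^2=O(N_j^2)$. Therefore $(\E|Y|)^2\le CN_k^2\,\E\|\hat\theta-\theta\|^2$ for a constant $C$.

Given the data of the other probe states, $Y=a_k(\hat w_ke_k-t)$ for a fixed real $t$. By \eqref{wbound}, $|Y|\ge4|a_k|N_k|e_k|$ on the event $\{e_k>0\}$ if $t\le0$, and on $\{e_k<0\}$ if $t\ge0$. Each event carries half of $\E|e_k|$, because $\E e_k=0$. Thus $\E|Y|\ge2|a_k|N_k\E|e_k|$. The quantity $\sqrt{N_k}\,\E|e_k|$ is positive for every $N_k$, and by the central limit theorem it stays away from zero. Combining the two bounds yields $\E\|\hat\theta-\theta\|^2\ge C'/N_k$ with $C'>0$. This proves the first claim, and the second follows from Theorem~\ref{thm}(a).
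\end{proof}

\section{Examples}\label{sec:ex}

Two qubit examples show how the theorem fails if the conditions in item (iii) of the introduction are left out. Both satisfy Assumption~\ref{static}.

\subsection{A rarely used probe state}

Take $n=2$, $S_i=I$, $\rho_1=\diag(1,0)$, $\rho_2=\diag(0,1)$ and $N_2=\lceil\sqrt N\rceil$. Then $\Ran(S_1B_1)$ is spanned by $\phi_1$, and \eqref{span} fails. Since $\phi_1,\phi_2$ are orthonormal, for diagonal $P_1$ we have
\[
\hat\theta_1-\theta_1=\sum_{j=1}^2\frac{\hat w_{1j}e_{1j}-\phi_j^T\theta_1}{1+\hat w_{1j}}\,\phi_j .
\]
If $P_1=\diag(3/4,1/2)$, then $\theta_1=\phi_1/4$ lies in the range. Yet the LS MSE is at least $(4/5)^2\,\E e_{12}^2=4/(25N_2)$, which has order $N^{-1/2}$. If $P_1=\diag(1/2,3/4)$, then $\theta_1=\phi_2/4$ lies outside the range. Yet the $j$-th coefficient is bounded by $|e_{1j}|+1/N_j$, so the LS MSE tends to zero. Both alternatives of Theorem~\ref{thm}(a) therefore need \eqref{span}.

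\subsection{Bias passed between POVM elements}\label{sec:ex2}

Take $(P_1,P_2,P_3)=(I/3,I/2,I/6)$ and the single probe state $\rho_1=\diag(1,0)$. Let $S_i=uu^T$ for all $i$, where $u$ is the coordinate vector of $\diag(1,3)$. Condition \eqref{span} holds and $\theta_1=0$ lies in $\Ran(S_1B_1)$, so the first LS MSE is $O(1/N)$. By \eqref{key}, $\hat\theta_i\to(\phi_1^T\theta_i)u$ in mean square, that is,
\[
\hat E_1\to I/3,\qquad\hat E_2\to\diag(1/2,5/6),\qquad\hat E_3\to\diag(1/6,-1/6).
\]
Both $H$ and the matrix $H'$ of Remark~\ref{variant} tend to $\diag(1,7/6)$. Hence $\hat P_1\to\diag(1/3,2/7)\ne P_1$ in probability, and the first final MSE does not tend to zero. The range condition in Theorem~\ref{thm}(b) must thus be imposed on all elements, as it implicitly is in \cite{Xiao} when the errors are summed over $i$.

\section{Conclusion}\label{sec:con}

In this paper, we have given a short proof of the MSE scaling theorem of \cite{Xiao}, valid in the I.C.\ and I.I.\ scenarios, for singular kernels and for empirical weights. The regularized estimate converges to the $B$-orthogonal projection of the true parameter onto $\Ran(SB)$. The inequality that shows this also gives the rate $O(1/N)$ when the parameter lies in that subspace. The proof takes the kernel to be fixed, and kernels chosen adaptively from the data would need a separate analysis.

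\begin{thebibliography}{99}

\bibitem{Lundeen} J.~S. Lundeen et al., ``Tomography of quantum detectors,'' \emph{Nature Physics}, vol.~5, pp.~27--30, 2009.

\bibitem{Zhang} L.~Zhang, A.~Datta, H.~B. Coldenstrodt-Ronge, X.-M. Jin, J.~Eisert, M.~B. Plenio, and I.~A. Walmsley, ``Recursive quantum detector tomography,'' \emph{New Journal of Physics}, vol.~14, 115005, 2012.

\bibitem{Wang} Y.~Wang, S.~Yokoyama, D.~Dong, I.~R. Petersen, E.~H. Huntington, and H.~Yonezawa, ``Two-stage estimation for quantum detector tomography: Error analysis, numerical and experimental results,'' \emph{IEEE Transactions on Information Theory}, vol.~67, pp.~2293--2307, 2021. arXiv:1905.05323.

\bibitem{Zambrano} L.~Zambrano, S.~Ramos-Calderer, and R.~Kueng, ``Fast quantum measurement tomography with optimal error bounds,'' \emph{Quantum}, vol.~10, 2162, 2026. arXiv:2507.04500.

\bibitem{Mu} B.~Mu, H.~Qi, I.~R. Petersen, and G.~Shi, ``Quantum tomography by regularized linear regressions,'' \emph{Automatica}, vol.~114, 108837, 2020.

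\bibitem{Chen12} T.~Chen, H.~Ohlsson, and L.~Ljung, ``On the estimation of transfer functions, regularizations and Gaussian processes---Revisited,'' \emph{Automatica}, vol.~48, pp.~1525--1535, 2012.

\bibitem{Chen14} T.~Chen, M.~S. Andersen, L.~Ljung, A.~Chiuso, and G.~Pillonetto, ``System identification via sparse multiple kernel-based regularization using sequential convex optimization techniques,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, pp.~2933--2945, 2014.

\bibitem{Xiao} S.~Xiao, Y.~Wang, J.~Zhang, D.~Dong, S.~Yokoyama, I.~R. Petersen, and H.~Yonezawa, ``On the regularization and optimization in quantum detector tomography,'' \emph{Automatica}, vol.~155, 111124, 2023. arXiv:2207.10327.

\bibitem{Wu} P.~Y. Wu, ``Products of positive semidefinite matrices,'' \emph{Linear Algebra and its Applications}, vol.~111, pp.~53--61, 1988.

\bibitem{KW} G.~Kimeldorf and G.~Wahba, ``Some results on Tchebycheffian spline functions,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~33, pp.~82--95, 1971.

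\bibitem{BO} M.~Burger and S.~Osher, ``Convergence rates of convex variational regularization,'' \emph{Inverse Problems}, vol.~20, pp.~1411--1421, 2004.

\bibitem{BRH} M.~Burger, E.~Resmerita, and L.~He, ``Error estimation for Bregman iterations and inverse scale space methods in image restoration,'' \emph{Computing}, vol.~81, pp.~109--135, 2007.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, pp.~13--30, 1963.

\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\end{thebibliography}
\end{document}
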